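# Recognizing the Consistency Testers and Value Functions of Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blair and Jeroslow conjectured in 1981 that it is NP-complete to decide whether a given Gomory function is the consistency tester of some rational mixed-integer program. We prove that this problem is coNP-complete, so it is the complementary question that is NP-complete. Deciding whether a minimum of Gomory functions is a value function is also coNP-complete. When the input is a pre-multiplied program, both questions are $\Pi_2^p$-complete. We also give necessary and sufficient conditions for a finite-valued function to be a value function.

---

Fix rational data $A,B,c,d$ and consider

$$(\mathrm{MIP}_b)\qquad \inf\{cx+dy \mid Ax+By=b;\ x,y\ge 0;\ x \text{ integer}\}.$$

The optimal value $z(b)$, as a function of the real vector $b$, is the *value function*. It is $+\infty$ where the constraints are inconsistent, and we assume $z(0)=0$. A function $G$ is a *consistency tester* for the program if $G(b)\le 0$ holds exactly for the feasible $b$.

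Gomory functions are built from rational linear forms by sums, non-negative rational multiples, maxima and round-ups. Blair and Jeroslow showed in [3] that they correspond exactly to pure integer programs. In [4] they found that the correspondence breaks down when continuous variables are present. Every program has a Gomory tester, and every value function is a minimum of Gomory functions where it is finite, but both converses fail. Gomory functions test a wider class of constraints, in which the right-hand side is pre-multiplied by a matrix.

This left the problem of telling which closed forms come from a program. Section 5 of [4] gives a finite procedure and conjectures that the problem is NP-complete. Blair [2] later found a class of formulas that define exactly the value functions. Basu, Martin, Ryan and Wang [1] described the mixed-integer representable sets by affine Chvátal inequalities. These results do not determine the cost of recognition, and we know of no earlier resolution of the conjecture.

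We obtain the following classification. All data are rational and written in binary.

| Input | Question | Complexity |
|---|---|---|
| Gomory function | Is it a consistency tester? | coNP-complete |
| Minimum of Gomory functions | Is it a value function? | coNP-complete |
| Gomory formula with multipliers of either sign | Is it a continuous value function? | coNP-complete |
| Pre-multiplied program | Is its set of feasible right-hand sides, or its value function, that of some $(\mathrm{MIP}_b)$? | $\Pi_2^p$-complete |

Thus the conjecture holds for the complementary question, and fails as literally stated unless NP = coNP.

The main difficulty is membership in coNP. By [4], a function fails to be a tester when it has a "maximal vector" off a certain lattice. Such a vector resembles the fractional vertex that certifies a non-integral polyhedron [8]. However, checking that a vector is maximal is itself coNP-hard (Example 3.5). We therefore give a polynomial-time algorithm that finds maximal vectors *provided* the input comes from a program. A certificate is a right-hand side on which this algorithm fails.

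Section 2 collects definitions and size estimates. Section 3 puts the criterion of [4] in a local geometric form and characterizes the finite-valued value functions. Section 4 contains the algorithm. Section 5 constructs hard instances with two arguments, and Section 6 assembles the classification.

## 2. Definitions and Preliminary Results

A rational number or vector is *short* if its binary length is bounded by a polynomial in the length of the data under discussion. The polynomial is always explicit and independent of the data.

A polyhedron is defined by short inequalities if and only if it is generated by short points and rays [9, §10.2]. The same then holds for its projections and faces. If it is non-empty, its relative interior contains a short point.

### A. Mixed monoids

A *formulation* is a finite homogeneous system of rational linear inequalities in $v\in R^k$, $x\in R^n$ and further real variables $y$. Let $K$ be the projection of its solution cone onto $(v,x)$. The formulation defines the *mixed monoid*

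$$S=\{v \mid (v,x)\in K \text{ for some } x\in Z^n\}. \tag{2.1}$$

After adding slacks and splitting free variables, these are the sets of $v$ for which a pre-multiplied system $Ax+By=Ev$ is consistent. They are called finitely generated mixed monoids in [4]. We call $S$ an *MIP set* if it is the set of feasible right-hand sides of some $(\mathrm{MIP}_b)$.

**Lemma 2.1:** Let $S$ be a mixed monoid. Suppose $S=(S\cap D^{-1}Z^k)+C'$ for a positive integer $D$ and a rational polyhedral cone $C'$. Then $S$ is an MIP set.

*Proof:* By Gordan's lemma, $K\cap(D^{-1}Z^k\times Z^n)$ is a finitely generated monoid. So is its projection $S\cap D^{-1}Z^k$. Take generators of this projection as the columns of $A$, and generators of $C'$ as the columns of $B$. Q.E.D.

### B. Closed forms

A *Gomory function* is given by a list of lines $g_1,\dots,g_r$, the last being the function itself. Each line is one of the following:

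- a rational linear form;
- the sum or the maximum of two earlier lines;
- a non-negative rational multiple of an earlier line;
- the round-up $\lceil\cdot\rceil$ of an earlier line.

Lines may be reused, so ordinary formulas are a special case. A *Chvátal function* uses no maxima. An *unrestricted Gomory function* may use multipliers of either sign, and hence also minima and round-downs. All these functions vanish at $0$ and can be evaluated in polynomial time.

For a Gomory function $G$, the set $\{G\le0\}$ has a formulation of polynomial length. Introduce a variable $t_i$ for each line and require $t_r\le0$. According to the type of line $i$, impose $t_i\ge\lambda v$, or $t_i\ge t_j+t_l$, or $t_i\ge t_j,t_l$, or $t_i\ge\alpha t_j$, or $t_i\ge t_j$ with $t_i$ integer.

### C. Cells

Fix an integer $\varphi\ge1$, counted in unary. Two points of $R^k$ lie in the same *cell* if $\lambda v-\beta$ has the same sign at both, for all $\beta\in Z$ and all $\lambda\in Z^k$ with $\|\lambda\|_\infty\le2^\varphi$.

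The cells form a locally finite family of relatively open polytopes. We call the vertices of their closures *grid points*. The coordinates of a grid point have a common denominator of at most
$$\Delta=(k2^\varphi)^k .$$
*The cube* means $[-2^\varphi,2^\varphi]^k$, which is a union of cells.

A set $S$ has *order* $\varphi$ if it is a closed additive monoid, is a union of cells, and is generated as a monoid by its points in the cube.

**Lemma 2.2:** Let $F$ be an unrestricted Gomory function and let $e\in\{0,-1\}$. The following hold for every $\varphi$ exceeding a polynomial in the length of $F$.

(i) $F$ is affine on each cell, and $\{F\le e\}$ is a union of cells.

(ii) Every $v$ with $F(v)\le e$ is the sum of one point of the cube at which $F\le e$ and finitely many points of the cube at which $F\le0$.

*Proof:* (i) Let $D_i$ be the product of the denominators in the first $i$ lines, and fix a cell. By induction, $g_i(v)=(\gamma v+\beta)/D_i$ on the cell, where $\beta$ is an integer and $\gamma$ is a short integer vector whose bound does not involve $\varphi$. Indeed, for large $\varphi$, every comparison made by a maximum or a round-up has the same outcome throughout the cell. So does the comparison of $F$ with $e$.

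(ii) Define a polyhedron $\Pi$ in the variables $(v',t_1,\dots,t_r)$ as follows.

- Linear forms, sums and multiples give equations.
- A line $g_i=\max\{g_j,g_l\}$ with $g_j(v)\ge g_l(v)$ gives $t_i=t_j\ge t_l$.
- A line $g_i=\lceil g_j\rceil$ gives $0\le t_i-t_j\le1$.
- Finally, $t_r\le e$.

The point $(v,g_1(v),\dots,g_r(v))$ lies in $\Pi$. Write it as a convex combination of short points of $\Pi$, plus $\sum\alpha_s\rho_s$, where $\alpha_s\ge0$ and the $\rho_s$ are at most $k+r$ short integer rays of $\Pi$.

Each ray has $t_i=t_j$ at every round-up line. It therefore lists the true values of the lines at a point where $F\le0$. Subtracting $\sum\lfloor\alpha_s\rfloor\rho_s$ leaves a point of $\Pi$ whose norm is at most $2^\varphi$. The subtraction preserves $t_i-t_j$ and the integrality of $t_i$ at each round-up line. So the remainder also lists true values, at a point where $F\le e$. Q.E.D.

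Applying the lemma to $-\lceil F\rceil$ with $e=-1$ shows that

$$\text{a non-empty set } \{F>0\} \text{ contains a short point.} \tag{2.2}$$

**Proposition 2.3:**

(i) A mixed monoid has order polynomial in the length of its formulation.

(ii) If $F$ is an unrestricted Gomory function and $\{F\le0\}$ is a closed monoid, then this set has order polynomial in the length of $F$.

(iii) Every set of finite order is a mixed monoid.

*Proof:* (i) The cone $K$ is defined by short integer inequalities. For each integer $x$, the set $\{v\mid(v,x)\in K\}$ is therefore a closed union of cells. By local finiteness, so is $S$. To obtain generators, write $(v,x)$ as a non-negative combination of at most $k+n$ short integer vectors of $K$, and split off the integer parts of the coefficients.

(ii) This is Lemma 2.2 with $e=0$.

(iii) The part of $S$ in the cube is a union of finitely many rational polytopes $R_i$. The sum of $j$ copies of $R_i$ is $jR_i$, so
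$$S=\Big\{\sum v_i \;\Big|\; v_i\in x_iR_i,\ x_i\ge0 \text{ integer}\Big\}.$$
As in the formulations of Jeroslow and Lowe [6], each condition $v_i\in x_iR_i$ is a homogeneous linear system. Q.E.D.

Adjoining $cx+dy\le t$ to a program thus gives a closed set, which is the epigraph of its value function. Conversely, one recovers a function from its epigraph by minimizing the last coordinate. Hence a function with values in $R\cup\{+\infty\}$ is a value function exactly when its epigraph is an MIP set. It is a pre-multiplied value function exactly when its epigraph is a mixed monoid (compare [4, Theorem 6.4]).

### D. Membership oracles

We use the following result of Grötschel, Lovász and Schrijver.

**Theorem 2.4** [5, §§6.3–6.5]: Let a full-dimensional rational polyhedron be given by a membership oracle, a rational interior point, and a bound on the length of each defining inequality. Then separation and linear optimization take oracle-polynomial time. So does finding its lineality space, and finding the affine hull and a relative interior point of a non-empty intersection with a given rational subspace.

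## 3. Which Mixed Monoids Come from Programs?

Throughout this section $S$ has order $\varphi$. For $v\in S$ define the *tangent cone*
$$T_v=\{w\mid v+\varepsilon w\in S \text{ for all sufficiently small } \varepsilon>0\}.$$
It depends only on the cell of $v$. Put
$$C=T_0,\qquad L=\operatorname{span}C,\qquad N=C\cap(-C).$$
Since $S$ is a monoid, $C$ is the union of the rays from $0$ contained in $S$. Hence $C$ is convex and $S+C=S$.

Following [4], we call $v\in S$ a *maximal vector* if $c\in C$ and $v-c\in S$ imply $c\in N$. Equivalently, $T_v\cap(-C)=N$. The maximal vectors therefore form a union of cells. They are also invariant under translation by $N$.

**Lemma 3.1:** The cone $C$ is generated by finitely many short vectors. For $v\in S$, the set $S\cap(v-C)$ is bounded modulo $N$, with a short bound when $v$ is rational, and it contains a maximal vector.

*Proof:* The convex cone $C$ is the union of the tangent cones at $0$ of finitely many closed cells. This gives the first assertion.

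Let $\bar S$ be the cone generated by the grid points of $S$ in the cube. It contains $S$. Suppose $c\in C$ is rational and $-c\in\bar S$. Then $-jc\in S$ for some integer $j\ge1$. Consequently $-\varepsilon c=-jc+(j-\varepsilon)c\in S$ for small $\varepsilon$, so $c\in N$. Since both cones are rational, $\bar S\cap(-C)=N$.

The polyhedron $\bar S\cap(v-C)$ therefore has recession cone $N$, and the bound follows. Now take a linear form that is zero on $N$ and positive on $C\setminus N$. It attains a minimum on the closed set $S\cap(v-C)$, and any minimizer is a maximal vector. Q.E.D.

**Lemma 3.2:** If $S$ is given by (2.1), then
$$C=\{v\mid (v,x)\in K \text{ and } (0,x)\in K \text{ for some } x\in R^n\}.$$
Hence $L$ and a relative interior point of $C$ can be computed from a formulation by linear programming.

*Proof:* Let $(v,x),(0,x)\in K$ and $t\ge0$. The cone $\{x'\mid(0,x')\in K\}$ has integer generators. Express $tx$ in terms of them and round the coefficients up. This gives an integer $x'$ with $(0,x'-tx)\in K$. Then $(tv,x')\in K$, so $v\in C$.

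Conversely, let $v\in C$. For small $\varepsilon>0$, the closure of the cell of $\varepsilon v$ contains $0$. Choose an integer $x$ with $(\varepsilon v,x)\in K$. By the proof of Proposition 2.3(i), $(0,x)\in K$ as well. Divide both vectors by $\varepsilon$. Q.E.D.

The equivalence of (a) and (c) below is essentially [4, Theorem 5.19], and the last step of the proof follows [4, Lemma 5.20]. We need a version with size bounds that avoids the normal form of [4], which can be exponentially longer than the input.

**Theorem 3.3:** The following are equivalent.

(a) $S$ is an MIP set.

(b) Every tangent cone of $S$ is a union of tangent cones of $C$, that is, of cones $C+Rc$ with $c\in C$.

(c) Every maximal vector lies in $p+N$ for some grid point $p$.

(d) Every maximal vector in the cube lies in $p+N$ for some grid point $p$.

*Proof:* Assume (a). The columns of $B$ lie in $C$, so $S=M+C$ with $M\subset D^{-1}Z^k$ for some $D$. The translates $p+C$, $p\in M$, are defined by a locally finite family of hyperplanes. In a suitable neighborhood of $v$, each translate is therefore either absent or agrees with $v+C+R(v-p)$. This gives (b).

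Assume (b), and let $v$ be maximal. The cone $C+Rc$ contains $-c$, so it lies in $T_v$ only if $c\in N$. Thus $T_v=C$. The directions within the cell of $v$ belong to $T_v\cap(-T_v)=N$. So the closure of that cell lies in $v+N$, which gives (c). Clearly (c) implies (d).

Assume (d), and put $D=\Delta!$. A maximal vector is a sum of points of $S$ in the cube. Each summand is maximal, because $S$ is a monoid. Hence every maximal vector lies in $(S\cap D^{-1}Z^k)+N$. Lemma 3.1 gives $S=(S\cap D^{-1}Z^k)+C$, and Lemma 2.1 gives (a). Q.E.D.

We can now state necessary and sufficient properties of finite-valued value functions.

**Theorem 3.4:** A function $f:R^m\to R$ is a pre-multiplied value function if and only if it is a subadditive, lower semicontinuous, unrestricted Gomory function. It is the value function of some $(\mathrm{MIP}_b)$ if and only if, in addition, its epigraph satisfies condition (b) of Theorem 3.3.

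*Proof:* If $f$ has the three properties, then $\{(b,t)\mid f(b)-t\le0\}$ is a closed monoid. By Proposition 2.3(ii) and (iii), it is a mixed monoid.

Conversely, the epigraph of a pre-multiplied value function is a closed monoid, so the function is subadditive and lower semicontinuous. By [4, Theorem 6.5], it equals a minimum of finitely many Gomory functions at all rational points where it is finite. For large $\varphi$ both epigraphs are unions of cells, and every cell contains rational points. So the two functions agree everywhere.

The second assertion follows from Theorem 3.3. Q.E.D.

Condition (d) suggests that a single maximal vector should certify that $S$ is not an MIP set. The next example shows that maximality is hard to check directly.

**Example 3.5:** Take a conjunction of three-literal clauses in $n$ Boolean variables. Use coordinates $(\alpha,\tau,u_1,\dots,u_n)$. Attach the linear form $u_i$ to the $i$th variable and $\tau-u_i$ to its negation. Let $S$ be defined by:

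- $\alpha$ is an integer;
- $l+\alpha\ge0$ for each literal form $l$;
- $\lfloor l_1\rfloor+\lfloor l_2\rfloor+\lfloor l_3\rfloor+2\alpha\ge0$ for each clause.

Since $-\lfloor t\rfloor=\lceil -t\rceil$, this set is $\{G\le0\}$ for a Gomory function $G$ of polynomial length. The cone $C$ is given by $\alpha=0$ and all $l\ge0$, and $N=\{0\}$.

Let $v=(1,0,\dots,0)$ and $0\ne c\in C$. Then $\tau>0$ at $c$, so the literals whose forms vanish at $c$ are consistent. Every complete assignment arises in this way. For small $\varepsilon>0$, the point $v-\varepsilon c$ lies in $S$ exactly when each clause contains such a literal. Thus $v$ is maximal if and only if the clauses are unsatisfiable.

## 4. Maximal Vectors of an MIP Set Can Be Found Quickly

An MIP set is a union of translates of $C$. When we move a point in a direction of $-C$, the family of translates containing it can only shrink. We move until the point is about to leave $S$. If the point is generic, it then lies on the same facet of every surviving translate. We continue within that facet and lose one dimension at each step.

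The facet is read from the gradient of the exit time. For a single convex body, that device is used by Lee, Sidford and Vempala [7]. Here the set is not convex, and the translates are unknown.

**Theorem 4.1:** There is an oracle-polynomial algorithm with the following property. Let $S$ be an MIP set of order $\varphi$. Given $\varphi$, a membership oracle for $S$, a rational basis of $L$, a rational relative interior point of $C$, and a rational $v\in S$, the algorithm returns a maximal vector $p$ with $v-p\in C$.

*Proof:*

*Access to $C$.* A non-zero vector $c$ lies in $C$ if and only if $\varepsilon c\in S$, where $\varepsilon>0$ is chosen so that $k2^\varphi\|\varepsilon c\|_\infty<1$. Indeed, all smaller positive multiples of $c$ lie in the same cell. So Theorem 2.4 applies to $C$ inside $L$, and we can compute $N$. If $L=N$, we return $v$.

Given the span $W$ of a face $F$ of $C$, we can compute a relative interior point $c_F$ of $F$. Perturbing it gives a basis of $W$ lying in $F$. We always present $W$ by its reduced echelon basis. These vectors are then short, with one bound for all faces.

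Let $c_1,\dots,c_d\in C$ be a basis of $L$. For the analysis, describe $C$ by short integer inequalities $\mu c\ge0$. Each $\mu$ vanishes on $N$.

*The relevant translates.* Let $M$ be the set of maximal grid points. By Lemma 3.1 and Theorem 3.3, $S=M+C$. Put
$$M'=M\cap(v+c_1+\dots+c_d-C).$$
By Lemma 3.1 and the bound $\Delta$ on denominators, the numbers $\mu p$ with $p\in M'$ are short.

For a face $F\ne N$, a form $\mu$ defining a facet of $F$, and $p\in M'$, put
$$h_{p,\mu}(x)=\frac{\mu(x-p)}{\mu c_F}. \tag{4.1}$$
The denominator is positive. There are finitely many such functions, and their coefficients are short.

*A generic starting point.* Let $\pi$ range over compositions of at most $d$ maps of the form $x\mapsto x-h_{p,\mu}(x)c_F$. Consider all affine functions $g$ of the forms
$$\mu(x-p),\qquad h\circ\pi,\qquad (h-h')\circ\pi,$$
where $p\in M'$ and $h,h'$ are of type (4.1). Their coefficients are short. Put
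$$u_0=v+\delta c_1+\delta^2c_2+\dots+\delta^dc_d .$$

Each $g(u_0)$ is a polynomial in $\delta$ with short coefficients and constant term $g(v)$. It is the zero polynomial only if $g$ vanishes on $v+L$. From the size bound alone, we can choose a short $\delta\in(0,1)$ below every positive root of the non-zero polynomials. Then

$$g(u_0)=0 \ \text{ only if } g \text{ vanishes on } v+L, \tag{4.2}$$

$$g(u_0)\ge0 \ \text{ implies } \ g(v)\ge0. \tag{4.3}$$

*The invariant.* The algorithm maintains a point $u\in S\cap(u_0-C)$ and the span $W$ of a face $F$ of $C$. Write $M_u=M\cap(u-C)$. This is a non-empty subset of $M'$. We maintain two properties:

1. $u-p\in F$ for every $p\in M_u$.
2. $u=\pi(u_0)$, where $\pi$ maps $v+L$ onto $u+W$ and is a composition as above, with one map for each completed step.

Initially $u=u_0$, $F=C$ and $W=L$.

*One step.* Suppose $W\ne N$. On $u+W$ define
$$\theta(x)=\max_{p\in M_u}\ \min_\mu\ h_{p,\mu}(x),$$
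where $\mu$ ranges over the facets of $F$.

Let $x\in u-F$ and $t\ge0$. Any translate $p+C$ containing $x-tc_F$ also contains $u$. For $p\in M_u$, property 1 puts $x-tc_F-p$ in $W$. Its membership in $C$ is therefore decided by the facets of $F$. Hence
$$x-tc_F\in S\quad\Longleftrightarrow\quad t\le\theta(x). \tag{4.4}$$

Each $h_{p,\mu}$ has derivative $1$ along $c_F$. By property 2 and (4.2), none of them vanishes at $u$, and two of them agree at $u$ only if they agree on $u+W$. So, near $u$, the function $\theta$ equals a single one of them, say $h$, and $h(u)>0$. The point $u$ is short by property 2. The neighborhood on which $\theta=h>0$ therefore has a short radius, which can be fixed in advance.

We evaluate $\theta$ at $u$ and at the points $u-\eta w$, where $w$ runs over a basis of $W$ in $F$ and $\eta>0$ is short and sufficiently small. The values are short rationals. By (4.4), bisection followed by continued-fraction rounding finds them exactly. This determines $h$ on $u+W$.

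Set $u'=u-h(u)c_F$, and let $W'$ be the kernel in $W$ of the linear part of $h$. Then $u'\in S$, and $W'$ is the span of a facet $F'$ of $F$.

To check property 1, let $p\in M_{u'}$. Then $p\in M_u$ and
$$\min_\mu h_{p,\mu}(u)\ge h(u)=\theta(u).$$
Equality must hold. So some $h_{p,\mu}$ agrees with $h$ at $u$, and hence on all of $u+W$. It follows that $W\cap\ker\mu=W'$ and $\mu(u'-p)=0$. Thus $u'-p\in F'$.

The map $x\mapsto x-h(x)c_F$ sends $u+W$ onto $u'+W'$, so property 2 is also preserved.

*Termination.* After at most $d$ steps we have $W=N$. Take any $p\in M_u$. Property 1 gives $u-p\in N$, so $u$ is maximal. Since $u_0-p\in C$, (4.3) gives $v-p\in C$. Hence $v-u\in C$, and we return $u$. Q.E.D.

## 5. Some Hard Instances

Both reductions hide a slanted edge in a planar staircase. Fix $n\ge1$ and put $q=2^{n+1}$. A *square* is a set
$$[i/q,(i+1)/q)\times[j/q,(j+1)/q),\qquad i,j\in Z.$$
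The functions
$$\ell(v)=\lfloor v_1\rfloor+\lfloor v_2\rfloor,\qquad e(v)=\lfloor qv_1\rfloor+\lfloor qv_2\rfloor$$
are constant on squares. Let
$$H=\{v\mid 2(v_1+v_2)+\ell(v)\ge0\}.$$

The set $H$ contains every point with $\ell\ge0$ and no point with $\ell\le-2$. When $\ell=-1$, its defining condition is $v_1+v_2\ge\frac12$. Call a square *critical* if $\ell=-1$ and $e=q/2-1$ on it. The line $v_1+v_2=\frac12$ cuts each critical square along a diagonal. Every other square is contained in $H$ or disjoint from it.

For $1\le j\le n$ define
$$X_j=\lfloor2^{j+1}v_1\rfloor+2\lfloor2^jv_2\rfloor+(2^j-2)\ell .$$
Define $\bar X_j$ by exchanging $v_1$ and $v_2$. These functions are constant on squares, and are non-negative combinations of round-downs.

**Lemma 5.1:** On a critical square, $X_j\in\{0,1\}$ and $\bar X_j=1-X_j$. Every vector in $\{0,1\}^n$ occurs as $(X_1,\dots,X_n)$ on some critical square.

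*Proof:* Evaluate at an interior point of the diagonal. There
$$\lfloor2^jv_1\rfloor+\lfloor2^jv_2\rfloor=2^{j-1}-1\qquad(1\le j\le n+1).$$
Substitution gives $X_j+\bar X_j=1$ and $X_j=\lfloor2^{j+1}v_1\rfloor-2\lfloor2^jv_1\rfloor$. The latter is the $(j+1)$st binary digit of $v_1$ after the point. The squares with $q/2\le\lfloor qv_1\rfloor<q$ and $e=q/2-1$ are critical, and they give every choice of these digits. Q.E.D.

**Lemma 5.2:** From a Boolean formula $\Phi$ in conjunctive normal form one can construct, in polynomial time, a Gomory function $F$ on $R^2$ for which the following are equivalent:

- $\Phi$ is unsatisfiable;
- $F$ is a consistency tester;
- $F$ is a value function.

The function $F$ is a maximum of Chvátal functions without nested round-ups.

*Proof:* Represent the literals of $\Phi$ by $X_j$ and $\bar X_j$. Let $\sigma_i$ be the sum of the literals in clause $i$. Put
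$$h=\lceil-2(v_1+v_2)\rceil-\ell,\qquad r=-e-(q/2-1)\ell,$$
$$F=\max\{0,\ h,\ r,\ \max_i(-\sigma_i-\ell)\}.$$
This function has the stated form. It is integer-valued and non-increasing in both arguments. Every term except $h$ is constant on squares, and $h\le0$ exactly on $H$.

On a square disjoint from $H$, either $\ell=-1$ and $e\le q/2-2$, or $\ell\le-2$ and $e<0$. In both cases $r\ge-\ell\ge1$, so
$$h\le\lceil 2(r-\ell)/q\rceil\le r .$$
Thus $F$ is constant on every non-critical square.

On a critical square, $r=0$ and $h\in\{0,1\}$. There $F=1$ if the assignment of the square violates a clause, and $F=h$ otherwise.

If $\Phi$ is unsatisfiable, then $F$ is constant on every square. Lemma 2.1, with $D=q$ and $C'$ the non-negative orthant, applies both to $\{F\le0\}$ and to the epigraph of $F$.

Suppose $\Phi$ is satisfiable. Near the origin, $F$ is $0$ on the non-negative quadrant and at least $1$ elsewhere. So, for both sets, $C$ is the non-negative orthant. Take $v$ inside the diagonal of a critical square whose assignment satisfies $\Phi$. The tangent cone of $\{F\le0\}$ at $v$ is $P=\{w\mid w_1+w_2\ge0\}$. The tangent cone of the epigraph at $(v,0)$ is $P\times R_+$.

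Each of these cones is larger than the orthant but contains no negative unit vector. Neither is therefore a union of tangent cones of the orthant. By Theorem 3.3, neither set is an MIP set. Q.E.D.

**Lemma 5.3:** From a formula $\Phi(X,Y)$ in conjunctive normal form one can construct, in polynomial time, a formulation of a set $S\subset R^2$ that is an MIP set if and only if $\forall X\,\exists Y\,\Phi(X,Y)$. The set $S$ is the epigraph of a finite function of one variable.

*Proof:* Introduce non-negative integer variables $s,Y_j,\bar Y_j$. Let $\sigma_i$ again be the sum of the literals in clause $i$. Impose
$$Y_j+\bar Y_j=s,\qquad \sigma_i\ge s,\qquad s\le e+(q/2-2)\ell, \tag{5.1}$$
$$2(v_1+v_2)+\ell+3s\ge0. \tag{5.2}$$
Increasing a round-down only relaxes these constraints. We obtain a formulation by replacing each round-down with an integer variable bounded above by its argument.

The last constraint in (5.1) forces $\ell\ge-1$. Every point with $\ell\ge0$ is feasible with $s=0$. Moreover $S+R^2_+=S$. Hence $S$ is the epigraph of a finite function. The same constraint excludes points near the origin that have a negative coordinate, so $C=R^2_+$.

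Since $\ell\ge-1$, constraint (5.2) is automatic when $s\ge1$. When $s=0$, it says that $v\in H$. So membership in $S$ is constant on each non-critical square.

On a critical square, (5.1) gives $s\le1$. The choice $s=0$ admits exactly the part of the square in $H$. The choice $s=1$ admits the whole square if $\Phi(X,\cdot)$ is satisfiable, and nothing otherwise.

If the quantified formula is true, then $S$ is a union of squares and Lemma 2.1 applies. If it is false, then $S$ has the tangent cone $P$ from the preceding proof, and Theorem 3.3(b) fails. Q.E.D.

## 6. The Complexity of Recognition

We first turn the algorithm of Section 4 into a verifier.

**Lemma 6.1:** Let $S$ have order $\varphi$. Suppose we are given $\varphi$, a membership oracle for $S$, a rational basis of $L$, and a rational relative interior point of $C$. There is an oracle-polynomial test on rational vectors that accepts no vector if $S$ is an MIP set, and accepts some short vector otherwise.

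*Proof:* The computations on $C$ at the start of the proof of Theorem 4.1 did not use the assumption that $S$ is an MIP set. So we can compute an integer matrix $Q$ with kernel $N$. Accept $v$ when all of the following hold:

1. $v\in S$.
2. Some coordinate of $Qv$, in lowest terms, has denominator greater than $\Delta$.
3. The algorithm of Theorem 4.1, stopped at its polynomial time bound, does not return a point $p\in S$ with $v-p\in C\setminus N$.

Suppose $S$ is an MIP set and conditions 1 and 2 hold. By Theorem 3.3(c), $v$ is not maximal. The algorithm returns a maximal vector $p$ with $v-p\in C$, and necessarily $v-p\notin N$. So $v$ is rejected.

Suppose $S$ is not an MIP set. By Theorem 3.3(d), the cube contains a cell of maximal vectors on which $Q$ is not constant. This cell contains two short points at which some coordinate of $Qv$ differs by a positive amount less than $\Delta^{-2}$. Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$. So one of the two points satisfies condition 2. Because it is maximal, no point $p$ as in condition 3 exists, and it is accepted. Q.E.D.

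**Theorem 6.2:** Each of the following problems is coNP-complete.

(a) Given a Gomory function, is it the consistency tester of some $(\mathrm{MIP}_b)$?

(b) Given Gomory functions $G_1,\dots,G_t$ on $R^m$, is $\min_iG_i$ equal everywhere to the value function of some $(\mathrm{MIP}_b)$?

(c) Given an unrestricted Gomory function on $R^m$, is it continuous and equal everywhere to the value function of some $(\mathrm{MIP}_b)$?

Problems (a) and (b) remain coNP-hard for a single function of two arguments that is a maximum of Chvátal functions without nested round-ups.

*Proof:* For the upper bounds we give certificates of a negative answer. Every test is stopped at its polynomial time bound.

(a) The set $\{G\le0\}$ has an explicit formulation by Section 2B. Proposition 2.3 and Lemma 3.2 supply the data for Lemma 6.1. Membership is decided by evaluating $G$.

(b) If $f=\min_iG_i$ is not subadditive, then (2.2) supplies a short violating pair. Suppose $f$ is subadditive. Its epigraph is then a monoid and is the union of the epigraphs of the $G_i$, each of which contains $0$. It is therefore also their Minkowski sum, which has an explicit formulation. Proceed as in (a), deciding membership by evaluating $f$.

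(c) Failure of subadditivity is certified as in (b). Next, $f$ is affine on cells. It is therefore discontinuous at $0$ exactly when $f(w)\ne2f(w/2)$ for some short $w$ with $m2^\varphi\|w\|_\infty<1$.

Suppose $f$ is subadditive and continuous at $0$. Then it is continuous everywhere, since
$$|f(b+w)-f(b)|\le\max\{f(w),f(-w)\}.$$
By Proposition 2.3(ii), its epigraph has polynomial order. On each cell whose closure contains $0$, the function $f$ is linear. Hence the vertical unit vector is an interior point of $C$, and $L=R^{m+1}$. Lemma 6.1 applies.

Lemma 5.2 proves hardness of (a) and (b).

For hardness of (c), take a formula in conjunctive normal form with $n$ variables. Represent its $j$th variable by the digit $\lfloor2^jb\rfloor-2\lfloor2^{j-1}b\rfloor$ of $b$, and the negation by the same digit of $-b$. These digits are complementary when $2^nb\notin Z$. With $\sigma_i$ the clause sums, put
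$$f(b)=-\min\{\lceil2^nb\rceil+\lceil-2^nb\rceil,\ \min_i\sigma_i\}.$$
If the formula is unsatisfiable, then $f=0$, which is a continuous value function. Otherwise $f$ is bounded and takes a negative value, so it is not subadditive. Q.E.D.

Part (a) settles the conjecture of [4]. In part (c), continuity is what supplies a relative interior point of $C$. We make no claim about recognizing discontinuous unrestricted formulas.

We turn to descriptions whose evaluation itself requires integer programming. A *mixed Gomory formula* [4] is an expression tree that may also use the infimal convolution $\inf_u\{F_1(u)+F_2(v-u)\}$.

**Theorem 6.3:** Each of the following problems is $\Pi_2^p$-complete.

(a) Given a formulation, does it define an MIP set?

(b) Given a pre-multiplied program with $z(0)=0$, is its value function that of some $(\mathrm{MIP}_b)$?

(c) Given a mixed Gomory formula, is it a consistency tester?

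(d) Given the constraint matrices of two programs, is the intersection of their MIP sets an MIP set?

Hardness holds in (a) for $k=2$, in (b) for finite value functions of one variable, and in (c) with one infimal convolution.

*Proof:* In each case the relevant set has a formulation computable in polynomial time. For (c), build formulations of the epigraphs along the tree, as in [4, Lemma 6.7]. Infimal convolution corresponds to the Minkowski sum of the epigraphs, which is closed by Proposition 2.3.

Membership in a set given by a formulation is in NP. By Lemmas 3.2 and 6.1, a negative answer has a certificate that can be checked in polynomial time with an NP oracle. So all four problems lie in $\Pi_2^p$.

Deciding $\forall X\,\exists Y\,\Phi(X,Y)$ for $\Phi$ in conjunctive normal form is $\Pi_2^p$-complete [10]. Lemma 5.3 therefore proves hardness of (a) and (b). Let $S$ be the set constructed there. Its formulation consists of inequalities $a_i(v,x)\le0$ with $x\in Z^p$.

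For (c), take the infimal convolution, as functions of $(v,x)$, of
$$\max\{0,\ \max_i a_i(v,x),\ \max_j(\lceil x_j\rceil-x_j)\}\qquad\text{and}\qquad|v_1|+|v_2|.$$
Both functions are non-negative and the infimum is attained. So the result is at most $0$ exactly on $S\times R^p$. This is an MIP set if and only if $S$ is.

For (d), write the formulation of $S$ as $Ax+By=Ev$ with $x,y\ge0$ and $x$ integer. The vectors $(Ax+By-Ev,\ v)$, with $v$ free, form an MIP set. Its intersection with the MIP set $\{0\}\times R^2$ is $\{0\}\times S$. Q.E.D.

We conclude by showing that the one-dimensional case of Theorems 6.2(a) and 6.3(a) is easy.

**Proposition 6.4:** It can be decided in polynomial time whether a formulation of a set $S\subset R$ defines an MIP set.

*Proof:* Compute $C$ by Lemma 3.2. If $C\ne\{0\}$, then $S$ is a half-line from $0$ or the whole line, and so is an MIP set.

If $C=\{0\}$, Theorem 3.3(b) says that $S$ is an MIP set exactly when it contains no interval. If $S$ contains an interval, then two of its points share an integer vector $x$, so $(1,0)\in\operatorname{span}K$. Conversely, suppose $(1,0)\in\operatorname{span}K$, and take an integer point $(v,x)$ in the relative interior of $K$. Then $S$ contains an interval about $v$. The condition on the span is decided by linear programming. Q.E.D.
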